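# Approximability Thresholds for the Minimization of Weighted Tree Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how close an efficient algorithm can come to the best $\ell^2$ approximation of a weighted tree automaton by one with $k$ states. We first prove a conjecture of Balle and Rabusseau: the squared error made by truncating a singular value tree automaton is at most the sum of the squares of the discarded singular values. On trees of size at most $N$, truncation is therefore within a factor $\sqrt N$ of optimal, and a variant with one more state is within $\sqrt{N-1}$. Our main result is that, under the Small Set Expansion Hypothesis, no polynomial-time algorithm improves on $\sqrt{N-1}$ for any $N\ge3$, even on strings. The same method shows that the classical guarantees of the tensor-train SVD and the higher-order SVD are the best attainable in polynomial time.

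We then allow $\lambda k$ states and trees of any size, and locate the threshold at $\sqrt{\lambda/(\lambda-1)}$. Below it, the problem is NP-hard under the same hypothesis, even for an explicit list of trees. Above it, the gap problem for such lists is in coNP, because the singular values of a reweighted Hankel matrix certify the error. Finally, without the hypothesis, we show that every constant factor is NP-hard to achieve with $k$ states, under randomized reductions.

## 1 Introduction

Weighted tree automata (WTA) [4] assign a number to a tree through a multilinear computation from the leaves to the root. They include weighted automata on strings and the derivation weights of probabilistic context-free grammars. On trees of a fixed shape, they include the tensor formats of numerical analysis. Their exact minimization is a matter of linear algebra: the least number of states needed to compute a function is the rank of its Hankel matrix [6].

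Applications to parsing and spectral learning call for *approximate* minimization, where one accepts some error in exchange for fewer states. Balle, Panangaden and Precup [2] proposed to put a string automaton in a basis given by the singular value decomposition (SVD) of its Hankel matrix, and to delete the states with the smallest singular values. They bounded the resulting $\ell^2$ error and asked how a best approximation could be constructed. The method was extended to trees in [16, 3] under the name *singular value tree automata* (SVTA). The error bound in [3] is exponential in the size of the tree, and its authors conjectured that the bound for strings remains true. Optimal approximations are known for one-letter alphabets in the spectral norm [1].

Truncation can be far from optimal, because it charges a tree once for each deleted state that the tree uses. A better algorithm would look for states that are used by the *same* trees and delete them together. Whether this can be done efficiently is the question behind this paper.

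The same question arises for tensors of order $N$. The higher-order SVD [8] and the tensor-train SVD [15] are within factors $\sqrt N$ and $\sqrt{N-1}$ of optimal (see also [10]). The analysis of the higher-order SVD is tight [9], and exact optimization is NP-hard [12], but neither fact excludes an algorithm with a better factor. Recently, Cedillo Vayson de Pradenne and Cotler [7] removed the dependence on $N$ by shrinking singular values, in the manner of Frequent Directions [13]. They compute a tensor train of rank $r$ whose squared error is at most $(r+1)/(r+1-k)$ times that of the best train of rank $k$. To our knowledge, no matching computational lower bound was known for any of these factors.

The necessary background is collected in Section 2. Our contributions are the following.

- *We prove the conjecture of [3]* in Section 3, by adapting Grasedyck's analysis of the hierarchical SVD [10] to trees of varying shape. We deduce that SVTA truncation is a $\sqrt N$-approximation on trees of size at most $N$, and that one extra state gives $\sqrt{N-1}$.

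- *We show that the factor $\sqrt{N-1}$ cannot be improved in polynomial time* in Section 4, assuming the Small Set Expansion Hypothesis [17] and $\mathrm P\ne\mathrm{NP}$. Under the same assumptions, the tensor-train SVD and the higher-order SVD are optimal approximation algorithms for every order $N\ge3$.

- *We determine the threshold of hardness when $\lambda k$ states are allowed* in Section 5. It is $\sqrt{\lambda/(\lambda-1)}$, and the hard instances are explicit lists of trees over three symbols. For tree tensor networks, the shrinking algorithm of [7] attains this threshold. For automata, we obtain certificates above the threshold, but not an algorithm.

- *We rule out every constant factor without the Small Set Expansion Hypothesis* in Section 6, by a reduction from the sparsest vector problem [5].

The lower bounds hold against all automata with real weights, including those that reuse a state at different depths or give weight to trees outside the support of the input. Their closest predecessor is the work of Hardt and Moitra [11], who used small set expansion to establish a related threshold for robust subspace recovery. Section 7 lists the questions that remain open.

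## 2 Background and Preliminaries

We fix our notation for matrices, tensors and automata, and then state the hardness results from which we reduce.

### 2.1 Linear and Multilinear Algebra

We write $[m]=\{1,\dots,m\}$, $e_i$ for standard basis vectors, and $\preceq$ for the positive semidefinite order. All projectors are orthogonal. Unmarked norms are Euclidean for vectors and tensors, and spectral for matrices. The singular values of a matrix $X$ are $\mathfrak s_1(X)\ge\mathfrak s_2(X)\ge\cdots$. By the Eckart–Young theorem, $\|X-X'\|_F^2\ge\sum_{i>k}\mathfrak s_i(X)^2$ whenever $X'$ has rank at most $k$. A projector $P$ satisfies

$$P_{ii}=\max\{x_i^2 : x\in\operatorname{range}P,\ \|x\|\le1\}. \tag{1}$$

Splitting the modes of a tensor of order $N$ into two groups turns it into a matrix. The three formats we use are defined by the ranks of such matrices.

- The *tensor-train rank* is the largest rank among the splits $\{1,\dots,j\}\mid\{j+1,\dots,N\}$.
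- The *Tucker rank* is the largest rank among the splits that isolate one mode.
- If the modes are the leaves of a binary tree, the *bond dimension* is the largest rank among the splits given by the edges.

In the last case the tensor is represented by one core of order at most three per node. This representation is a *tree tensor network*.

### 2.2 Trees and Weighted Tree Automata

**Trees.** Let $\mathfrak T$ be the set of trees over a finite ranked alphabet. Let $\mathfrak C$ be the set of contexts, that is, trees with one leaf replaced by a hole $*$. We write $c[t]$ for the result of filling the hole with $t$. The size $|\cdot|$ counts nodes, including the hole. The *address* of a node is the sequence of child indices leading to it from the root. Trees whose symbols have arity at most one are *strings*, and we write them from the leaf to the root.

**Automata.** A WTA with $n$ states consists of $\alpha\in\mathbb R^n$ and a matrix $A_g\in\mathbb R^{n\times n^p}$ for each symbol $g$ of arity $p$. It computes $f(t)=\alpha^\top\omega(t)$, where

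$$\omega(g(t_1,\dots,t_p))=A_g\big(\omega(t_1)\otimes\cdots\otimes\omega(t_p)\big).$$

For each context $c$, multilinearity gives a vector $\alpha(c)$ with $f(c[t])=\alpha(c)^\top\omega(t)$. The Hankel matrix is $\mathbf H_f(c,t)=f(c[t])$. Its rank, written $\operatorname{rank}(f)$, is the least number of states of a WTA computing $f$ [6]. A function with finite support can be computed with one state for each distinct subtree occurring in its support. We define

$$\mathrm{opt}_k(f)=\inf\{\|f-h\|:\operatorname{rank}(h)\le k\},\qquad \|x\|^2=\sum_{t\in\mathfrak T}x(t)^2 .$$

The Gramians of a WTA are $G_{\mathfrak T}=\sum_t\omega(t)\omega(t)^\top$ and $G_{\mathfrak C}=\sum_c\alpha(c)\alpha(c)^\top$. An SVTA is a minimal WTA with $G_{\mathfrak T}=G_{\mathfrak C}=\operatorname{diag}(\mathfrak s_1,\dots,\mathfrak s_n)$, where $\mathfrak s_i=\mathfrak s_i(\mathbf H_f)$. One exists whenever $f$ has finite rank and $\sum_t|t||f(t)|<\infty$ [3]. Its *truncation to $k$ states* keeps the first $k$ coordinates of every vector and tensor.

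### 2.3 Hard Problems

Let $W$ be the adjacency matrix of a $d$-regular graph on a vertex set $V$, divided by $d$. The expansion of $S\subseteq V$ is $\Phi(S)=1-\mathbf 1_S^\top W\mathbf 1_S/|S|$.

**Small Set Expansion Hypothesis (SSEH) [17].** *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases for a regular graph.*

- *Yes: some set of size $\delta|V|$ has expansion at most $\eta$.*
- *No: every set of size $\delta|V|$ has expansion at least $1-\eta$.*

**Theorem 1** ([14]). *Assume SSEH. For every $\eta>0$ it is NP-hard to distinguish, among bipartite graphs with $m$ vertices on each side, those containing a complete bipartite subgraph with at least $(1/2-\eta)m$ vertices on each side from those containing none with at least $\eta m$ vertices on each side.*

**Theorem 2** ([5]). *Given a rational basis of a real subspace, it is NP-hard under randomized reductions to approximate within any constant factor the least number of nonzero entries of a nonzero vector in the subspace.*

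In hardness statements, inputs and outputs have rational weights. A search task is called NP-hard if an algorithm for it decides an NP-hard problem with polynomial overhead. In upper bounds we follow the usual convention of treating the SVD as a polynomial-time operation.

## 3 Approximation Error of an SVTA Truncation

In this section we establish the guarantees that Section 4 will show to be optimal. The first is the conjecture of [3].

**Theorem 3.** *Let $f$ be computed by an SVTA with $n$ states, and let $\hat f$ be computed by its truncation to $k$ states. Then*

$$\|f-\hat f\|^2\le\mathfrak s_{k+1}^2+\cdots+\mathfrak s_n^2 .$$

We derive it from a statement about arbitrary projectors.

**Lemma 4.** *Consider a WTA with $G_{\mathfrak T}=I$ and finite $G_{\mathfrak C}$, computing $f$. Let $P$ be a projector on its state space, and let $f_P$ be the function obtained by replacing every $A_g$ with $PA_g$. Then $\operatorname{rank}(f_P)\le\operatorname{rank}P$ and $\|f-f_P\|^2\le\operatorname{tr}((I-P)G_{\mathfrak C})$.*

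*Proof.* All state vectors of the modified automaton lie in the range of $P$, which gives the rank bound.

Since $G_{\mathfrak T}=I$, the map $J:\beta\mapsto(\beta^\top\omega(t))_t$ is an isometry from $\mathbb R^n$ into $\ell^2(\mathfrak T)$. Hence $\Pi=JPJ^\top$ is a projector. For an address $v$, let $\mathfrak C_v$ be the set of contexts whose hole is at $v$. The square-summable functions on trees having a node at $v$ form the space $\ell^2(\mathfrak C_v)\otimes\ell^2(\mathfrak T)$. Let $\Pi_v$ act as $I\otimes\Pi$ on this space and as the identity on its orthogonal complement. Then $\Pi_v$ is a projector, and

$$\|f-\Pi_vf\|^2=\sum_{c\in\mathfrak C_v}\|(I-P)\alpha(c)\|^2 .$$

List the addresses as $v_1,v_2,\dots$ by nondecreasing depth, and set $f_0=f$ and $f_i=\Pi_{v_i}f_{i-1}$. We claim that $f_i$ is obtained by inserting $P$ at the addresses $v_1,\dots,v_i$. Indeed, none of $v_1,\dots,v_{i-1}$ is at or below $v_i$. So for $c\in\mathfrak C_{v_i}$, the function $t\mapsto f_{i-1}(c[t])$ has the form $\beta^\top\omega(t)$, and $\Pi$ sends it to $\beta^\top P\omega(t)$. This proves the claim by induction. In particular, $f_i\to f_P$ pointwise.

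By Pythagoras' theorem,

$$\|f-f_i\|^2=\|f-\Pi_{v_i}f\|^2+\|\Pi_{v_i}(f-f_{i-1})\|^2\le\|f-\Pi_{v_i}f\|^2+\|f-f_{i-1}\|^2 .$$

Summing over $i$ and applying Fatou's lemma gives $\|f-f_P\|^2\le\sum_{c}\|(I-P)\alpha(c)\|^2$, which is the stated trace. □

*Proof of Theorem 3.* Divide the $i$th coordinate of $\omega$ by $\sqrt{\mathfrak s_i}$. This diagonal change of basis commutes with truncation, and gives $G_{\mathfrak T}=I$ and $G_{\mathfrak C}=\operatorname{diag}(\mathfrak s_i^2)$. Apply Lemma 4 to the projector onto the first $k$ coordinates. □

We can now compare truncation with the best automaton. The latter need not have finite support, even when $f$ does.

**Corollary 5.** *Suppose $f$ vanishes on trees of size greater than $N$. Then SVTA truncation to $k$ states has error at most $\sqrt N\,\mathrm{opt}_k(f)$. One can also compute in polynomial time a WTA with at most $k+1$ states and error at most $\sqrt{N-1}\,\mathrm{opt}_k(f)$.*

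*Proof.* Consider the block of the Hankel matrix indexed by contexts and trees of size at most $N$. It contains all nonzero entries of $\mathbf H_f$.

We claim that every tree $t$ occurs at most $N$ times in this block, and at most $N-1$ times outside the row of the empty context $*$. This is clear if $|t|\le N$. If $|t|=N+j$, an occurrence corresponds to a node whose subtree has size greater than $j$. A lowest such node has at least $j$ proper descendants, none of which qualifies. So at most $N$ nodes qualify, and the root is one of them.

Applying the Eckart–Young theorem to this block gives $\sum_{i>k}\mathfrak s_i^2\le N\|f-h\|^2$ for every $h$ of rank at most $k$. The first assertion follows from Theorem 3.

For the second, work in a basis with $G_{\mathfrak T}=I$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $G_{\mathfrak C}-\alpha\alpha^\top$ are the squared singular values of $\mathbf H_f$ without the row of $*$. Therefore $\sum_{i>k}\mu_i\le(N-1)\,\mathrm{opt}_k(f)^2$. Apply Lemma 4 to the projector onto the span of $\alpha$ and the top $k$ eigenvectors. The Gramians are finite sums, which can be computed by dynamic programming on size. □

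## 4 Optimality of Truncation

We now show that no efficient algorithm has a better guarantee than the one just obtained. We treat automata first and tensors afterwards.

### 4.1 Trees of Bounded Size

**Theorem 6.** *Assume SSEH. Fix $N\ge3$ and $1\le\gamma<\sqrt{N-1}$. Given $k$ and a WTA computing a $\{0,1\}$-valued function $f$ supported on strings of length $N$, it is NP-hard to find a WTA with at most $k+1$ states and error at most $\gamma\,\mathrm{opt}_k(f)$.*

The alphabet is part of the input, as it must be when $N$ is fixed. The strings will be the walks in a graph, and the states will be pairs of a position and a vertex. If a small set of vertices has little expansion, deleting it at all positions costs about as much as deleting it at one. The work is to show that otherwise no choice of subspaces achieves any saving.

**Lemma 7.** *Consider an instance of SSEH with $s=\delta|V|\ge2$, and let $L\ge1$ be an integer.*

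1. *If $|S|=s$ and $\Phi(S)\le\eta$, then at most $d^{L-1}s(1+L\eta)$ walks with $L$ vertices meet $S$.*
2. *In the No case, $\pi^\top W^j\pi'\le8L^2\eta s$ for every $j\ge1$ and all $\pi,\pi'\in[0,1]^V$ whose entries each sum to at most $Ls$.*

*Proof.* There are $d^{L-1}s$ walks starting in $S$, and at most $d^{L-1}\eta s$ walks entering $S$ at any given step. This proves the first assertion.

For the second, $W^{j-1}\pi'$ satisfies the same constraints as $\pi'$, so we may take $j=1$. By bilinearity we may take $\pi$ and $\pi'$ to be indicators of sets of size at most $Ls$. Choose a set $U$ containing both, with $s\le|U|\le2Ls$. A random $s$-subset $S$ of $U$ contains any given pair of its elements with probability at least

$$\frac{s(s-1)}{|U|(|U|-1)}\ge\frac1{8L^2}.$$

Hence $\pi^\top W\pi'\le\mathbf 1_U^\top W\mathbf 1_U\le8L^2\,\mathbb E[\mathbf 1_S^\top W\mathbf 1_S]\le8L^2\eta s$. □

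**Proof of Theorem 6.** Put $L=N-1$, and take an instance of SSEH with $\eta$ small in terms of $N$ and $\gamma$. We may assume $s\ge1/\eta$, since otherwise the graph has a bounded number of vertices. Encode the walk $v_1,\dots,v_L$, with directed edges $\epsilon_1,\dots,\epsilon_{L-1}$, as the string

$$(0,v_1)\,(1,\epsilon_1)\cdots(L-1,\epsilon_{L-1})\,(L,v_L).$$

The first component of a symbol is its *type*. Symbols of type $0$ are leaves, and the others are unary. Let $f$ be the indicator of the encoded walks. It is computed with one state for each $(j,v)\in[L]\times V$ and one accepting state. Set

$$\Delta=d^{L-1},\qquad k=L(|V|-s)+1 .$$

*Yes case.* Deleting the states $(j,v)$ with $v\in S$ leaves $k$ states and loses exactly the walks that meet $S$. By Lemma 7,

$$\mathrm{opt}_k(f)^2\le\Delta s(1+L\eta). \tag{2}$$

*No case.* For $j\in[L]$ and $v\in V$, consider the encoded walks with $v_j=v$. Let $u_{j,v}$ be the unit vector that is uniform on their $d^{j-1}$ prefixes of types $0,\dots,j-1$. Let $z_{j,v}$ be the unit vector that is uniform on their $d^{L-j}$ suffixes of types $j,\dots,L$. Write $u\cdot z$ for concatenation, extended bilinearly. For a function $x$ on strings, define the square matrix $Z(x)$ of order $L|V|$ by

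$$Z(x)_{(i,v),(j,w)}=\langle x,\ u_{j,w}\cdot z_{i,v}\rangle=z_{i,v}^\top\,\mathbf H_x\,u_{j,w}.$$

Then $Z(f)=\sqrt\Delta\,I$ and $\operatorname{rank}Z(x)\le\operatorname{rank}(x)$.

Let $h$ have rank at most $k+1$. There is a projector $Q$ of rank $m=Ls-2$ with $Z(h)Q=0$. Define

$$y=\sum_{i,j}y_{ij},\qquad y_{ij}=\sum_{v,w}Q_{(i,v),(j,w)}\ u_{j,w}\cdot z_{i,v}.$$

Then

$$\langle f-h,y\rangle=\operatorname{tr}\big(Z(f-h)Q\big)=m\sqrt\Delta . \tag{3}$$

We now compute $\|y\|$. For fixed $i,j$ the vectors $u_{j,w}\cdot z_{i,v}$ are orthonormal, so $\sum_{i,j}\|y_{ij}\|^2=\|Q\|_F^2=m$.

The strings in the support of $y_{ij}$ have types $0,\dots,j-1,i,\dots,L$. When $i\ne j$, this sequence fails to increase by one at exactly one place, and it determines $(i,j)$. Such a $y_{ij}$ is therefore orthogonal to all the other terms.

A string in the support of $y_{jj}$ is consistent with a walk at every junction, except possibly between types $j-1$ and $j$. So a string in the supports of both $y_{ii}$ and $y_{jj}$, with $i\ne j$, encodes a walk. On a walk, $y_{jj}$ takes the value $\pi_j(v_j)/\sqrt\Delta$, where $\pi_j(v)=Q_{(j,v),(j,v)}$. The entries of $\pi_j$ lie in $[0,1]$ and sum to at most $m$. By Lemma 7,

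$$\|y\|^2=m+\sum_{i\ne j}\pi_i^\top W^{|i-j|}\pi_j\le m+8L^4\eta s .$$

The vector $y$ is supported on strings of length at most $2L$. By (3) and the Cauchy–Schwarz inequality, the squared error of $h$ on these strings is at least

$$\frac{\Delta m^2}{m+8L^4\eta s}\ \ge\ \Delta(m-8L^4\eta s)\ \ge\ \Delta s\,(L-2\eta-8L^4\eta). \tag{4}$$

Since $\gamma^2<L$, for small $\eta$ the bound (4) exceeds $\gamma^2$ times the bound (2). There are polynomially many strings of length at most $2L$, so we can compute the error of any proposed automaton on them. This decides the instance. □

Letting $N$ grow shows that, under SSEH, no constant factor is achievable for weighted automata on strings.

### 4.2 Tensor Trains and Tucker Decompositions

**Theorem 8.** *Assume SSEH and fix $N\ge3$. Given $k$ and all entries of a tensor of order $N$, the following tasks are NP-hard.*

1. *Finding a tensor of tensor-train rank at most $k$ whose error is within a fixed factor $\gamma<\sqrt{N-1}$ of the least possible.*
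2. *Finding a tensor of Tucker rank at most $k$ whose error is within a fixed factor $\gamma<\sqrt N$ of the least possible.*

*Proof.* For the first task, view the function $f$ of Theorem 6 as a tensor with one mode per type, and take the target rank to be $|V|-s$. The approximation in the Yes case has at most this rank. Conversely, a tensor of this rank, extended by zero to all other strings, has Hankel rank at most $L(|V|-s)+1$. So (2) and (4) apply.

For the second task, consider the $K=|V|d^{N-1}$ walks $w=(v_1,\dots,v_N)$. Choose an odd prime $q$ of polynomial magnitude with $q>N$, $q-1\ge2K^2/\eta$ and $\sqrt q-1\ge1/\eta$. Give the walks distinct labels $\iota_w\in\mathbb F_q\setminus\{0\}$, and define

$$B_w=\{(x,\iota_wx^2):x\ne0\}\subseteq\mathbb F_q^2 .$$

These sets are disjoint and have two further properties.

- By the evaluation of quadratic Gauss sums, every nontrivial additive character has average at most $(\sqrt q+1)/(q-1)\le\eta$ in absolute value on $B_w$.
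- A nonzero vector has at most two representations $b-b'$ with $b\in B_w$ and $b'\in B_{w'}$. Indeed, the first coordinate of $b$ must solve a nonzero polynomial equation of degree at most two.

Index each mode by $V\times\mathbb F_q^2$. Let $T$ be the indicator of the points

$$\big((v_j,\ a+jb)\big)_{j\in[N]},\qquad w\text{ a walk},\quad a\in\mathbb F_q^2,\quad b\in B_w .$$

Any two coordinates of such a point determine $a$ and $b$, and hence $w$. Put $k=(|V|-s)q^2$ and $\Delta'=d^{N-1}q^2(q-1)$. In the Yes case, deleting the indices over $S$ in every mode gives squared error at most $\Delta's(1+N\eta)$.

In the No case, let $X$ have Tucker rank at most $k$. For each mode $j$, choose a projector $Q_j$ of rank $sq^2$ acting on that mode, with $Q_jX=0$. These projectors commute, so the Bonferroni inequality gives

$$\|T-X\|^2\ \ge\ \Big\|T-\prod_j(I-Q_j)T\Big\|^2\ \ge\ \sum_j\|Q_jT\|^2-\sum_{i<j}\|Q_iQ_jT\|^2. \tag{5}$$

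Two distinct points agree in at most one mode. Hence only the diagonal of $Q_j$ contributes to $\|Q_jT\|^2$, and $\|Q_jT\|^2=\Delta's$. Moreover,

$$\|Q_iQ_jT\|^2=\sum Q_i(x_i,x_i')\,Q_j(x_j,x_j'),$$

where the sum is over ordered pairs of points $x,x'$ that agree outside the modes $i,j$.

Consider first the terms with $x=x'$. Let $\pi_j(v)$ be the average of the diagonal entries of $Q_j$ over $\{v\}\times\mathbb F_q^2$, so that $\sum_v\pi_j(v)=s$. Fix a walk. By Fourier expansion in $a$, the first property of $B_w$ and Parseval's identity, the average of its terms over $a,b$ is at most

$$\pi_i(v_i)\pi_j(v_j)+\eta\sqrt{\pi_i(v_i)\pi_j(v_j)} .$$

Sum over walks, using Lemma 7 with $L=1$ for the first term and Cauchy–Schwarz for the second. The total is at most $9\eta\Delta's$.

If $x\ne x'$, the two points agree in a fixed third mode $l$, so $b\ne b'$. The pair $(x_i,x_i')$ then determines $(i-l)(b-b')$. By the second property, each entry of $Q_i$ occurs in at most $2K^2$ terms, and the same holds for $Q_j$. These terms therefore total at most

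$$2K^2\|Q_i\|_F\|Q_j\|_F=2K^2sq^2\le\eta\Delta's .$$

By (5), $\|T-X\|^2\ge\Delta's(N-5N^2\eta)$. The ratio between the two cases tends to $N$ as $\eta\to0$. □

## 5 Approximate Minimization with Additional States

We now drop the bound on the size of the trees, and let the algorithm use $\lambda k$ states while competing with $k$. Fix a rational $\lambda>1$ and put

$$\gamma_\lambda=\sqrt{\lambda/(\lambda-1)} .$$

The alphabet consists of a leaf $o$, a unary symbol $a$ and a binary symbol $b$. An instance of $\mathrm{Gap}(\lambda,\gamma)$ is an explicit list of trees with indicator function $f$, an integer $k$ and a rational $\beta>0$. It is a Yes instance if $\mathrm{opt}_k(f)^2\le\beta$, and a No instance if $\mathrm{opt}_{\lfloor\lambda k\rfloor}(f)^2>\gamma^2\beta$.

**Theorem 9.**

1. *If $1\le\gamma<\gamma_\lambda$ and SSEH holds, then $\mathrm{Gap}(\lambda,\gamma)$ is NP-hard. So is finding a WTA with at most $\lambda k$ states and error at most $\gamma\,\mathrm{opt}_k(f)$.*
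2. *If $\gamma>\gamma_\lambda$, then $\mathrm{Gap}(\lambda,\gamma)$ is in coNP. In particular, it is not NP-hard under many-one reductions unless $\mathrm{NP}=\mathrm{coNP}$.*

The proof occupies Sections 5.1 to 5.3.

### 5.1 A Bottleneck Lemma

Branching allows one tree to use the same states many times, so that a small defect in those states destroys the whole tree. The next lemma makes this precise for arbitrary automata.

Let $\sigma_1=o$ and $\sigma_{i+1}=b(\sigma_i,o)$. Fix an initial segment $V$ of the positive integers and an integer $M$, and let

$$\mathcal S=\{a^j(\sigma_v):1\le j\le2M,\ v\in V\}.$$

We embed $\mathbb R^V$ in $\mathbb R^{\mathcal S}$ by sending $v$ to $a^M(\sigma_v)$. A *template with tag $i$* is a tree with several holes of the form $b(\sigma_i,c')$, where $c'$ is built from $b$ and holes. Its *fiber* is the set of trees obtained by filling the holes from $\mathcal S$. Templates with different tags have disjoint fibers.

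**Lemma 10.** *Given a WTA with $r$ states computing $h$, there is a matrix $B\in\mathbb R^{V\times V}$ with $0\preceq B\preceq I$ and $\operatorname{tr}B\le r/M$ such that the following holds. For every template with $m$ holes and all $x_1,\dots,x_m\in\mathbb R^V$, the squared distance on its fiber between $h$ and $x_1\otimes\cdots\otimes x_m$ is at least*

$$\prod_i\|x_i\|^2-\prod_ix_i^\top Bx_i .$$

*For rational weights, $B$ is computable in time polynomial in $M$, $|V|$ and the size of the WTA.*

*Proof.* Let $\mathcal R$ be the span of the $r$ functions $t\mapsto\omega(t)_i$. It contains $t\mapsto h(c[t])$ for every context $c$, and it is closed under $\varphi\mapsto\varphi(a(\cdot))$. Let $P$ be the projector onto its restriction to $\mathcal S$, and let $B$ be the principal submatrix of $P$ indexed by the trees $a^M(\sigma_v)$. Both are computable by linear algebra.

On a fiber, $h$ lies in the range of $P^{\otimes m}$. The squared distance from $\bigotimes_ix_i$ to this range is the displayed expression.

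It remains to bound the trace. Let $\mathcal S_0$ be the part of $\mathcal S$ with $j\le M$, and let $P^0$ project onto the restriction of $\mathcal R$ to $\mathcal S_0$. Fix $v$. By (1), some $\varphi\in\mathcal R$ has norm at most one on $\mathcal S$ and satisfies $\varphi(a^M(\sigma_v))^2=B_{vv}$. For $j\in[M]$, the function $\varphi(a^{M-j}(\cdot))$ belongs to $\mathcal R$ and has norm at most one on $\mathcal S_0$. Its square at $a^j(\sigma_v)$ is $B_{vv}$. By (1) again, the corresponding diagonal entry of $P^0$ is at least $B_{vv}$. Summing over $j$ and $v$ gives $M\operatorname{tr}B\le\operatorname{tr}P^0\le r$. □

### 5.2 Below the Threshold

We first convert Theorem 1 into a statement about set systems of any prescribed density.

**Lemma 11.** *Assume SSEH, and fix $\rho\in(0,1)$ and $\varepsilon>0$. Given a list $E$ of nonempty subsets of $V$, it is NP-hard to distinguish the following cases.*

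- *Yes: some $U\subseteq V$ with $|U|\le(\rho+\varepsilon)|V|$ contains at least $(\rho-\varepsilon)|E|$ of the sets.*
- *No: every $K\subseteq V$ with $|K|\ge\varepsilon|V|$ meets all but at most $\varepsilon|E|$ of the sets.*

*Proof.* Choose $j$ with $2^{-j}\le\varepsilon/2$. Take a large instance of Theorem 1 with $\eta=\varepsilon/(4j)$ and sides $E_0,V_0$. Identify each vertex of $E_0$ with its set of non-neighbors in $V_0$. Let $V=V_0^j$, and let $E$ list the products $e_1\times\cdots\times e_j$ with $e_i\in E_0$.

In the Yes case there are $U_0\subseteq V_0$ and $E_0'\subseteq E_0$, both of density within $\eta$ of $1/2$, such that $U_0$ contains every set in $E_0'$. Choose an upward-closed family $\mathcal A\subseteq\{0,1\}^j$ of density within $2^{-j}$ of $\rho$, for example by thresholding the binary value. Let $U$ consist of the points whose pattern of membership in $U_0$ lies in $\mathcal A$. Then $U$ contains every product whose pattern of membership in $E_0'$ lies in $\mathcal A$. Both the density of $U$ and the fraction of these products are within $2^{-j}+j\eta\le3\varepsilon/4$ of $\rho$.

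In the No case we show by induction that a subset of $V_0^i$ of density at least $i\eta$ is missed by at most an $i\eta$ fraction of the products. For $i=1$ this is the absence of a large biclique. For $i>1$, at least an $\eta$ fraction of first coordinates have a section of density at least $(i-1)\eta$. A random $e_1$ contains such a coordinate with probability at least $1-\eta$, and the induction hypothesis applies to its section.

Finally, add one new point to $V$ and to every set. This makes the sets nonempty and preserves both cases for large instances. □

**Proof of Theorem 9, part 1.** Let $\varepsilon>0$ be a small rational, and apply Lemma 11 with $\rho=1/\lambda-5\varepsilon$. Number the elements of $V$ and of $E$. Let $R$ be the least even integer with $R\ge|V|/\varepsilon^2$, and set

$$m_0=|V|+|E|+R|V||E|,\qquad M=\lceil m_0/\varepsilon\rceil,\qquad k=\lfloor(1-2\varepsilon)|V|M/\lambda\rfloor .$$

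For each $e\in E$ take a template with tag $e$ and $R|e|$ holes. Let $t_e$ be the tree obtained by filling it with $R$ copies of $a^M(\sigma_v)$ for each $v\in e$. The instance is the list of the trees $t_e$, with $\beta=(1-1/\lambda+6\varepsilon)|E|$.

In the Yes case, keep the trees $t_e$ with $e\subseteq U$. They have at most

$$|U|M+m_0\le(\rho+2\varepsilon)|V|M\le k$$

distinct subtrees, and at most $\beta$ trees are lost. So $\mathrm{opt}_k(f)^2\le\beta$.

Now take any WTA with at most $\lambda k$ states. Lemma 10 gives a matrix $B$ with $\operatorname{tr}B\le(1-2\varepsilon)|V|$. The set $K=\{v:B_{vv}\le1-\varepsilon\}$ then has size at least $\varepsilon|V|$. If $e$ meets $K$, the squared error on its fiber is at least $1-(1-\varepsilon)^R\ge1-\varepsilon$.

So whenever $K$ meets all but $\varepsilon|E|$ of the sets, the squared error is at least $(1-\varepsilon)^2|E|$. This exceeds $\gamma^2\beta$ for small $\varepsilon$. In the No case the condition on $K$ always holds, which proves hardness of the gap problem. In the Yes case it fails for every $\gamma$-approximate solution. Since $K$ is computable from the solution, the search task is hard as well. □

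The $\ell^1$ error on a fiber is at least its $\ell^2$ error. The same instances therefore show that every factor below $\lambda/(\lambda-1)$ is hard in the $\ell^1$ norm.

### 5.3 Above the Threshold

The loss in Corollary 5 comes from counting each tree many times in the Hankel matrix. We now reweight the rows and columns so that each tree is counted at most once in total.

Consider transition matrices $A_g$ on $\mathbb R^r$, and place them side by side to form a map

$$A:\bigoplus_g(\mathbb R^r)^{\otimes p_g}\to\mathbb R^r,$$

where $p_g$ is the arity of $g$. Assume $\|A\|\le1$. For $t=g(t_1,\dots,t_p)$, let $u(t)$ be the vector $\omega(t_1)\otimes\cdots\otimes\omega(t_p)$ in the summand of $g$. Then $\omega(t)=Au(t)$, and we put $\xi(t)=(I-A^\top A)^{1/2}u(t)$.

The *spine* of a context is the sequence of symbols and child indices on the path from its root to its hole. The subtrees hanging off this path lie to its left or to its right. Let $\phi(c)$ be the tensor product of the vectors $\omega(t)$ over the left subtrees and the basis vectors $e_t\in\ell^2(\mathfrak T)$ over the right subtrees. Contexts with different spines are placed in orthogonal summands. For finitely supported $x$, define

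$$\Omega x=\sum_tx(t)\,\omega(t),\qquad \widetilde{\mathbf H}_x=\sum_{c,t}x(c[t])\ \phi(c)\,\xi(t)^\top .$$

**Lemma 12.** *For every such $A$, every finitely supported $f$ and every $k$,*

$$\sum_{i>k}\mathfrak s_i(\widetilde{\mathbf H}_f)^2\le\mathrm{opt}_k(f)^2\qquad\text{and}\qquad\mathrm{opt}_r(f)^2\le\|\widetilde{\mathbf H}_f\|_F^2 .$$

*Proof.* We first show by induction that

$$\langle\omega(t),\omega(t')\rangle+\langle\widetilde{\mathbf H}_{e_t},\widetilde{\mathbf H}_{e_{t'}}\rangle=\mathbf 1[t=t'] .$$

The first term and the contribution of the empty context add up to $\langle u(t),u(t')\rangle$. If the root symbols differ, this and all other contributions vanish. If they agree, write $y_i=\langle\omega(t_i),\omega(t_i')\rangle$ and $\delta_i=\mathbf 1[t_i=t_i']$ for the children. Grouping contexts by the child that contains the hole, the left side equals

$$\prod_iy_i+\sum_iy_1\cdots y_{i-1}(\delta_i-y_i)\,\delta_{i+1}\cdots\delta_p=\prod_i\delta_i .$$

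Thus $x\mapsto(\Omega x,\widetilde{\mathbf H}_x)$ extends to an isometry on $\ell^2(\mathfrak T)$. In particular, the coordinates of $\omega$ and $\xi$ are square-summable.

Each row of $\widetilde{\mathbf H}_x$ has the form $\sum_c\theta(c)\sum_tx(c[t])\xi(t)^\top$, where $\theta$ is a coordinate of $\phi$. The function $\theta$ is square-summable and supported on one spine, so this formula extends by continuity to all $x\in\ell^2(\mathfrak T)$. The inner sums are images of the rows of $\mathbf H_x$ under a fixed linear map. Hence $\operatorname{rank}\widetilde{\mathbf H}_x\le\operatorname{rank}(x)$. The first inequality now follows from $\|f-h\|\ge\|\widetilde{\mathbf H}_f-\widetilde{\mathbf H}_h\|_F$ and the Eckart–Young theorem.

For the second, the function $\Omega^\top\Omega f$ is computed by the transitions $A_g$ with $\alpha=\Omega f$. Since $0\preceq\Omega^\top\Omega\preceq I$,

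$$\|f-\Omega^\top\Omega f\|^2\le\|f\|^2-\|\Omega f\|^2=\|\widetilde{\mathbf H}_f\|_F^2 .\qquad\square$$

The two bounds are close when the leading singular values are equal. A fixed point argument shows that this can be arranged. It is a version of the shrinking step of [13, 7] in which the same step is used at every node. Let $\mathcal X$ be the set of subtrees occurring in the support of $f$.

**Lemma 13.** *For $k\le r<|\mathcal X|$ and $\eta>0$, there is $A$ with $\|A\|\le1$ such that*

$$\sum_{i>k}\mathfrak s_i(\widetilde{\mathbf H}_f)^2\ \ge\ \frac{r+1-k}{r+1}\,\mathrm{opt}_r(f)^2-k\eta .$$

*Proof.* Let $Y$ be a positive semidefinite matrix indexed by $\mathcal X$, with diagonal entries at most one. Choose any vectors $\omega(t)$, $t\in\mathcal X$, with Gram matrix $Y$, and use them in the definitions of $u$ and $\phi$. Let $F(Y)$ be the Gram matrix of the vectors $u(t)$, and let $G(Y)$ be the Gram matrix of the vectors $\sum_cf(c[t])\phi(c)$, for $t\in\mathcal X$. The entries of both are polynomials in $Y$, and the diagonal entries of $F(Y)$ are at most one.

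Put $C=F^{1/2}GF^{1/2}$, and let $\tau$ be its $(r+1)$st largest eigenvalue plus $\eta$. Consider the map

$$Y\longmapsto F^{1/2}\,\psi(C)\,F^{1/2},\qquad\psi(x)=1-\frac{\tau}{\max(x,\tau)} .$$

It is continuous. Its value has rank at most $r$ and lies between $0$ and $F$. It therefore sends our compact convex set of matrices to itself, and has a fixed point $Y$ by Brouwer's theorem.

Realize this $Y$ by vectors $\omega(t)\in\mathbb R^r$. Since $Y\preceq F$, the assignment $u(t)\mapsto\omega(t)$ extends to a linear map $A$ with $\|A\|\le1$. By induction on $t$, the transitions $A$ reproduce these vectors on $\mathcal X$. The Gram matrix of the vectors $\xi(t)$ is then

$$F-Y=F^{1/2}(I-\psi(C))F^{1/2}.$$

Up to zeros, the squared singular values $\mu_1\ge\mu_2\ge\cdots$ of $\widetilde{\mathbf H}_f$ are the eigenvalues of $G(F-Y)$. These are also the eigenvalues of $C(I-\psi(C))=\min(C,\tau)$. So $\mu_1\le\mu_{r+1}+\eta$, and

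$$\sum_{i\le k}\mu_i\le k\mu_{r+1}+k\eta\le\frac{k}{r+1}\sum_i\mu_i+k\eta .$$

The claim follows because $\sum_i\mu_i\ge\mathrm{opt}_r(f)^2$ by Lemma 12. □

**Proof of Theorem 9, part 2.** Let $r=\lfloor\lambda k\rfloor$, so that $(r+1)/(r+1-k)\le\gamma_\lambda^2$. A No instance has $r<|\mathcal X|$. The certificate is a rational matrix $A$ with $\|A\|\le1$ and $\sum_{i>k}\mathfrak s_i(\widetilde{\mathbf H}_f)^2>\beta$. By Lemma 12, a Yes instance has none. By Lemma 13, a No instance has a real matrix for which this sum exceeds $(1+\varepsilon)\beta$, where $\varepsilon>0$ depends only on $\gamma$ and $\lambda$.

The relevant singular values are those of $G^{1/2}(F-Y)^{1/2}$. The entries of $G$ and $F-Y$ are polynomials in $A$ of polynomial degree and at most exponential coefficient sum, and they can be evaluated in polynomial time. Moreover, $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ for positive semidefinite matrices. We may therefore shrink $A$ slightly and round it to polynomially many bits, keeping $\|A\|\le1$ and keeping the sum above $(1+\varepsilon/2)\beta$. The verifier checks the norm exactly and computes the sum to within $\varepsilon\beta/8$. □

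### 5.4 Tree Tensor Networks

On a tree of fixed shape, with a separate rank bound at each edge, no fixed point is needed and the threshold is attained by an algorithm. That algorithm is due to [7], where the Euclidean bound is proved for chains and the sweep is extended to trees. We include the short analysis for completeness. The new statement is the second one.

**Theorem 14.** *Let $T$ be given as a tree tensor network, and let $\mathrm{opt}$ be its distance from the tensors of bond dimension at most $k$.*

1. *For $r\ge k$, a network of bond dimension at most $r$ and squared error at most $\frac{r+1}{r+1-k}\,\mathrm{opt}^2$ can be computed in polynomial time.*
2. *Under SSEH, for every $1\le\gamma<\gamma_\lambda$ it is NP-hard to find a network of bond dimension at most $\lambda k$ and error at most $\gamma\,\mathrm{opt}$.*

*Proof.* Order the edges $1,\dots,m$ from the leaves upward, and set $T_0=T$. At edge $i$, let $\mathfrak s_j$ be the singular values of $T_{i-1}$. Let $C_i$ act on the modes below this edge. It multiplies the $j$th singular vector by $(1-\mathfrak s_{r+1}^2/\mathfrak s_j^2)^{1/2}$ when $\mathfrak s_j>\mathfrak s_{r+1}$, and vanishes on the orthogonal complement of these vectors. Put

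$$T_i=C_iT_{i-1},\qquad D_i=(I-C_i^2)^{1/2}C_{i-1}\cdots C_1,\qquad C=C_m\cdots C_1 .$$

Then $C^\top C+\sum_iD_i^\top D_i=I$.

Each factor of $D_i$ acts on one side of edge $i$, so $D_i$ does not increase the rank across that edge. The first $r+1$ singular values of $D_iT$ across it are equal. Hence every $X$ of bond dimension at most $k$ satisfies

$$\|T-X\|^2\ge\sum_i\|D_iT-D_iX\|^2\ge\frac{r+1-k}{r+1}\sum_i\|D_iT\|^2\ge\frac{r+1-k}{r+1}\,\|T-C^\top CT\|^2 .$$

The tensor $C^\top CT=C_1\cdots C_mT_m$ has rank at most $r$ across edge $i$, because $C_i$ has rank at most $r$ and $C_1,\dots,C_{i-1}$ each act on one side. The singular vectors used are networks whose bond dimension is at most that of $T$, so all steps are polynomial-size contractions and SVDs.

For the lower bound, take $V,E,R,M,k$ as in Section 5.2. Let

$$T=\sum_{e\in E}\mathbf e_e\otimes\chi_e^{\otimes R},\qquad \chi_e=\frac1{\sqrt{|e|M}}\sum_{v\in e,\ j\in[M]}\mathbf e_{v,j}\otimes\mathbf e_{v,j},$$

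where bold letters denote basis vectors. The entries are rational because $R$ is even. Use any binary tree in which the two modes of each copy of $\chi_e$ are siblings. The rank is at most $|E|$ across every edge that does not separate such a pair. In the Yes case, keeping the terms with $e\subseteq U$ gives bond dimension at most $\max(|U|M,|E|)\le k$ and squared error at most $\beta$.

In the No case, let $X$ have bond dimension at most $\lambda k$. Let $P_i$ project onto the span of the fibers of $X$ in the first mode of the $i$th pair. Let $b_v$ be the average of the diagonal entry of $P_i$ at $(v,j)$ over all $i$ and $j$. Then $\sum_vb_v\le(1-2\varepsilon)|V|$, so $K=\{v:b_v\le1-\varepsilon\}$ has size at least $\varepsilon|V|$. If $e$ meets $K$, the inequality of arithmetic and geometric means gives

$$\prod_{i=1}^R\|(P_i\otimes I)\chi_e\|^2\le\Big(\frac1{|e|}\sum_{v\in e}b_v\Big)^R\le(1-\varepsilon/|V|)^R\le\varepsilon .$$

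The slice of $X$ at $e$ thus has squared error at least $1-\varepsilon$. In total $\|T-X\|^2\ge(1-\varepsilon)^2|E|>\gamma^2\beta$. The error of a proposed network can be computed by contraction, which decides the instance. □

## 6 Hardness without the Small Set Expansion Hypothesis

So far Lemma 10 has been applied to basis vectors. Applying it to general vectors, on trees of exponential size, gives a lower bound that does not rely on SSEH.

**Theorem 15.** *For every constant $\gamma\ge1$, the following task is NP-hard under randomized reductions. Given $k$ and a WTA over $\{o,a,b\}$ computing a finitely supported $f$, find a WTA with at most $k$ states and error at most $\gamma\,\mathrm{opt}_k(f)$.*

*Proof.* Take an instance of Theorem 2, clear denominators, and let $x_1,\dots,x_m\in\mathbb Z^d$ be the nonzero rows of its basis matrix. They span $\mathbb R^d$. The quantity to approximate is

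$$w=\min_{y\ne0}\#\{i:\langle x_i,y\rangle\ne0\}.$$

Let $\bar x_i=x_i/\|x_i\|$, $\Lambda=\max_i\|x_i\|^2$ and $\theta=(d\Lambda)^{-d}$. For any $d$ linearly independent vectors among the $\bar x_i$, the matrix $\sum\bar x_i\bar x_i^\top$ has determinant at least $\Lambda^{-d}$ and norm at most $d$. It is therefore at least $\theta I$.

Let $R=2^\ell$ be the least power of two with $R\ge2d/\theta$. Then $\ell$ is polynomial in the input size. Choose rational multiples $\tilde x_i$ of $x_i$, of polynomial bit length, with $1\le\|\tilde x_i\|^2\le1+1/(2R)$. Thus $1\le\|\tilde x_i\|^{2R}\le2$. Set

$$V=[d],\qquad m_0=m+m\ell+1,\qquad M=2m_0,\qquad k=(d-1)M+m_0 .$$

For each $i$, take the template with tag $i$ whose holes are the leaves of a complete binary tree of depth $\ell$. Let $f$ equal $\tilde x_i^{\otimes R}$ on its fiber, and let $f$ vanish outside these fibers. This function is computed with:

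- $m$ states for the trees $\sigma_i$;
- $d$ states for each of the $M$ levels of the unary chains;
- $\ell$ states for the levels of each complete binary tree;
- one accepting state.

Let $y$ attain the minimum $w$, and keep only the templates with $x_i\perp y$. Their vectors span at most $d-1$ dimensions, so $d-1$ states per chain level suffice. This gives $\mathrm{opt}_k(f)^2\le2w$.

Conversely, let $h$ be computed with at most $k$ states. Lemma 10 gives $B$ with $\operatorname{tr}(I-B)\ge1/2$. Let

$$I_0=\{i:\bar x_i^\top(I-B)\bar x_i<1/R\}.$$

If $I_0$ contained $d$ independent vectors, summing over them would give $\theta/2\le\theta\operatorname{tr}(I-B)<d/R\le\theta/2$, which is impossible. We can therefore compute a vector $y'\ne0$ orthogonal to every $x_i$ with $i\in I_0$.

By Lemma 10, each $i\notin I_0$ contributes at least $1-(1-1/R)^R\ge1/2$ to $\|f-h\|^2$. If $h$ is a $\gamma$-approximation, the number of $i$ with $\langle x_i,y'\rangle\ne0$ is thus at most $2\|f-h\|^2\le4\gamma^2w$. Theorem 2 completes the proof. □

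## 7 Conclusion

We proved the conjectured error bound for SVTA truncation and showed that, under SSEH, singular values mark the limit of efficient approximate minimization. For trees of size at most $N$ and one spare state, the best polynomial-time factor is exactly $\sqrt{N-1}$. The factors of the tensor-train SVD and the higher-order SVD are also optimal. With $\lambda k$ states, hardness for explicit lists of trees and for tree tensor networks stops at $\sqrt{\lambda/(\lambda-1)}$.

Several questions remain. The sharp lower bounds depend on SSEH, and only Theorem 15 is free of it. With exactly $k$ states, a gap remains between $\sqrt{N-1}$ and $\sqrt N$. Lemma 13 uses Brouwer's theorem, and we do not know how to find its fixed point in polynomial time. Doing so would turn the certificates of Theorem 9 into an algorithm. Finally, the lower bounds of Section 5 make essential use of branching. It would be interesting to know whether additional states buy a better factor on strings than on trees.
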